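# Dimension-Free Sample Sizes for Data-Driven Distributionally Robust Model Predictive Control with Additive Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model predictive control of a known linear system under $m$ individual chance constraints. The additive disturbance has zero mean, unknown covariance and kurtosis at most a known $\zeta$ in every direction. We are given cost and variance budgets that some unknown linear controller meets and that leave a relative slack $\epsilon$ in the chance constraints. From disturbance samples we design a predictive controller that, if initially feasible, remains feasible. With confidence $1-\beta$ it satisfies the chance constraints in closed loop, and its asymptotic average cost is at most $1+\epsilon$ times the budget. The sample size depends neither on the system matrices nor on their dimensions. It is $O(\zeta\epsilon^{-2}\log(m/\beta))$ if the feedback gain may be drawn at random once and $\epsilon$ does not exceed the admissible violation probabilities. For a deterministic controller an additional factor $(1+\epsilon^2m)^{1/3}$ suffices. The first rate is optimal among all designs that certify the constraints, provided $\log_2 m$ is at most the disturbance dimension. For sub-Gaussian disturbances no cost budget has to be supplied.

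## I. Introduction

Stochastic model predictive control (MPC) handles unbounded disturbances by requiring constraints to hold with a prescribed probability [2]. The necessary constraint tightening depends on the disturbance statistics, which usually have to be inferred from samples. Distributionally robust MPC (DR-MPC) accounts for the resulting error by guarding against a set of distributions, often described through its first two moments [3]–[5].

Mark and Liu [1] build such a set by inflating the sample covariance $\hat\Sigma$ of a sub-Gaussian disturbance until $\kappa_\beta\hat\Sigma$ dominates the true covariance $\Sigma$. Their main theorem states that, with confidence $1-\beta$, the asymptotic average cost is at most $\kappa_\beta\operatorname{tr}(PE\hat\Sigma E^\top)$. Here $P$ belongs to a constraint-admissible terminal controller supplied by the user. For $n_w$ disturbances with variance proxy $\sigma^2$, an inflation $\kappa_\beta\le1+\epsilon$ takes of order $\sigma^4\epsilon^{-2}(n_w+\log(1/\beta))$ samples.

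*Contribution:* We improve this theorem, with a different controller, by learning the feedback directly instead of enclosing $\Sigma$.

- The dimension $n_w$ disappears from the sample size. For a once-randomized controller and $\epsilon$ below the admissible violation probabilities, it is replaced by $\log m$. A deterministic controller costs a further factor $(1+\epsilon^2m)^{1/3}$.
- A known kurtosis bound replaces sub-Gaussianity, and no gain has to be known that satisfies the constraints under noise.
- Given initial feasibility, the chance constraints hold in closed loop at every time. Every cost that a linear controller can achieve within given variance budgets is certified up to a factor $1+\epsilon$ (Theorem IV.2). For sub-Gaussian disturbances the best such cost is found from the data (Corollary IV.3).
- For $m\le2^{n_w}$, no certifying design improves on the randomized rate by more than a constant factor (Theorem IV.5).

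The closed-loop results in DR-MPC closest to ours leave this statistical question aside. Sun et al. [7] prove constraint satisfaction for a prescribed ambiguity radius and a fixed gain, and McAllister and Mohajerin Esfahani [9] bound the performance for a prescribed ambiguity set. Bartos et al. [8] optimize the feedback for Gaussian disturbances of known covariance. Distribution-free calibration [10] certifies tubes over a finite mission. For a fixed gain only $m+1$ scalars must be estimated, so a dimension-free bound is elementary. The difficulty is that we choose the feedback from the data, and we know of no earlier dimension-free result for this case.

We use the indirect feedback of Hewing et al. [6] and the classical idea of reweighting a linear quadratic regulator (LQR) [11], [12]. The weight floor, the energy potential, the removal of large iterates and the exponent $1/3$ come from Christiano et al. [13] and Ene and Vladu [14], who work with exact residuals. Multiplicative weights driven by bounded i.i.d. observations appear in [15]. Our analysis needs neither exact nor bounded observations. It controls a saturated variance, in the spirit of Catoni [16], and the saturation has the same form as Cantelli's inequality.

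Section II states the problem and the data-driven feedback design. Section III sets up the predictive controller, and Section IV contains the closed-loop analysis and the lower bound. Section V compares sample sizes and Section VI concludes.

## II. Preliminaries

### A. Notation

We write $\mathbb P$ and $\mathbb E$ for probability and expectation, and $\|x\|_Q^2=x^\top Qx$. Inequalities between symmetric matrices refer to the semidefinite order. Logarithms are natural unless a base is shown, and $O(\cdot)$ hides only absolute constants. The empirical covariance of a batch of samples is the average of $\hat w\hat w^\top$ over the batch.

### B. Problem setting

Consider
$$x(k+1)=Ax(k)+Bu(k)+Ew(k),\qquad w(k)\in\mathbb R^{n_w},\tag{1}$$
with known matrices, $(A,B)$ stabilizable, measured state and deterministic $x(0)$. The stage cost is $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$ with $Q,R>0$. For levels $p_i\in(0,1)$ we require
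$$\mathbb P\big(h_i^\top x(k)+l_i^\top u(k)\le1\big)\ge p_i,\qquad i=1,\dots,m,\quad k\ge0.\tag{2}$$
Let $\alpha_i=(1-p_i)/p_i$ and $\alpha=\min_i\alpha_i$.

**Assumption II.1.** The $N_s$ samples are i.i.d. from a distribution $\mu^*$ with zero mean and unknown covariance $\Sigma$, where $E\Sigma E^\top\ne0$. For a known $\zeta$,
$$\mathbb E_{\mu^*}\{(y^\top w)^4\}\le\zeta\,(y^\top\Sigma y)^2\quad\text{for all }y.$$

Gaussian disturbances have $\zeta=3$. If every $y^\top w$ is sub-Gaussian with variance proxy $\sigma^2y^\top\Sigma y$, as in [1], one may take $\zeta=16\sigma^4$.

In closed loop, the $w(k)$ are i.i.d., independent of the design, and follow any distribution in
$$\mathcal P(\Sigma)=\{\mu:\ \mathbb E_\mu\{w\}=0,\ \mathbb E_\mu\{ww^\top\}\le\Sigma\}.$$
This is the smallest set of the form used in [1] that contains $\mu^*$. The controller never has to know it.

We describe a linear controller by its *response* $\Phi=(\Phi_j)_{j\ge0}$, a square-summable sequence of matrices
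$$\Phi_j=\begin{bmatrix}X_j\\U_j\end{bmatrix},\qquad X_0=E,\qquad X_{j+1}=AX_j+BU_j.$$
The responses form an affine space, which includes the impulse responses of all stabilizing linear time-invariant state feedbacks, static or dynamic. Put $C_0=\operatorname{diag}(Q^{1/2},R^{1/2})$ and $C_i=[h_i^\top\ \ l_i^\top]$, and define
$$G_i(\Phi)=\sum_{j\ge0}\Phi_j^\top C_i^\top C_i\Phi_j,\qquad V_i(\Phi)=\operatorname{tr}(G_i(\Phi)\Sigma).$$
Then $V_0$ is the stationary cost and $V_i$, $i\ge1$, is the stationary variance of the $i$-th constrained output. For variance budgets $b_1,\dots,b_m>0$, our benchmark is the best cost achievable with knowledge of $\Sigma$:
$$J_{\rm opt}=\inf\{V_0(\Phi):\ V_i(\Phi)\le b_i,\ i=1,\dots,m\}.\tag{3}$$

We fix a cost budget $b_0>0$, an accuracy $\epsilon\in(0,1]$ and a confidence parameter $\beta\in(0,1)$. The constraints will be tightened by
$$\rho_i=\sqrt{(1+\epsilon)b_i/\alpha_i}.$$
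For a zero-mean output, the usual moment-based form of (2) is $V_i\le\alpha_i$. The condition $\rho_i<1$ imposed below therefore asks for a relative slack of just over $\epsilon$.

### C. Data-driven feedback design

For $\lambda=(\lambda_0,\dots,\lambda_m)\ge0$ with $\lambda_0>0$, the weight $\sum_i\lambda_iC_i^\top C_i$ is positive definite. Let $K(\lambda)$, $P(\lambda)$ and $\Phi^\lambda$ be the stabilizing gain, Riccati matrix and response of the corresponding LQR. None of them depends on $\Sigma$. Since the LQR is optimal from every initial state,
$$E^\top P(\lambda)E=\sum_i\lambda_iG_i(\Phi^\lambda)\le\sum_i\lambda_iG_i(\Phi)\quad\text{for every response }\Phi.\tag{4}$$
Let $F(\lambda)=\sum_i\lambda_iV_i(\Phi^\lambda)$. The next inequality is a variant of [14, Lem. 4.3].

**Lemma II.2.** For positive $\lambda,\lambda'$,
$$F(\lambda)^2\le F(\lambda')\sum_i\frac{\lambda_i^2}{\lambda_i'}V_i(\Phi^\lambda).$$

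*Proof.* Let $\langle\cdot,\cdot\rangle_i$ be the semidefinite bilinear form associated with $V_i$. By (4), $\Phi^\lambda$ minimizes $\sum_i\lambda_iV_i$ on an affine space containing $\Phi^{\lambda'}$. Hence $\sum_i\lambda_i\langle\Phi^\lambda,\Phi^{\lambda'}-\Phi^\lambda\rangle_i=0$, that is, $F(\lambda)=\sum_i\lambda_i\langle\Phi^\lambda,\Phi^{\lambda'}\rangle_i$. The Cauchy–Schwarz inequality gives the claim. ∎

The design has a randomized and a deterministic variant. Set
$$M=m+1,\qquad L=\log\frac{m+4}{\beta},\qquad\gamma=\frac\epsilon{16},\qquad n=\lceil\zeta\rceil,$$
$$\theta=\begin{cases}\min\{\gamma,\ \alpha/2\}&\text{(randomized)},\\ \min\{\gamma,\ \tfrac16(\gamma/M)^{1/3}\}&\text{(deterministic)},\end{cases}\qquad\eta=\frac\theta2,\qquad T=\Big\lceil\frac{L}{\eta\gamma}\Big\rceil.$$
Let $N_b$ be the smallest odd integer not below $8(L+\log(MT))$.

**Algorithm 1.** The index $i$ runs over $0,\dots,m$.

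1. *Learning.* Start with $\lambda_{1,i}=1$. For $t=1,\dots,T$, let $K_t$ and $\Phi^t$ be the LQR gain and response for the weights $(\lambda_{t,i}/b_i)_i$. With the empirical covariance $\hat\Sigma_t$ of $n$ fresh samples, compute $g_{t,i}=\operatorname{tr}(G_i(\Phi^t)\hat\Sigma_t)/b_i$ and
$$\lambda_{t+1,i}=\lambda_{t,i}(1+\eta g_{t,i})+\frac{\gamma\eta}{M}\sum_{j=0}^m\lambda_{t,j}g_{t,j}.\tag{5}$$
Write $W_t=\sum_i\lambda_{t,i}$. Reject if $\log W_{T+1}>(1+3\gamma)\eta T$.

2. *Screening.* Take $N_b$ fresh batches of $16n$ samples, with empirical covariances $\tilde\Sigma_j$. Let $\hat r_{t,i}$ be twice the median over $j$ of $\operatorname{tr}(G_i(\Phi^t)\tilde\Sigma_j)/b_i$.

3. *Output, randomized variant.* Draw one index $t$ with probability proportional to $\omega_t=1/(1+\theta\hat r_{t,0})$ and return $\Phi=\Phi^t$.

   *Output, deterministic variant.* Let $\mathcal T=\{t:\max_i\hat r_{t,i}\le1/(4\theta^2)\}$. Reject if $|\mathcal T|<(1-\gamma)T$. Otherwise return $\Phi=|\mathcal T|^{-1}\sum_{t\in\mathcal T}\Phi^t$.

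Each round solves one Riccati equation, and the matrices $G_i(\Phi^t)$ follow from Lyapunov equations. The number of samples is
$$N_s=n(T+16N_b)=\begin{cases}O\Big(\dfrac{\zeta L}{\epsilon\min\{\epsilon,\alpha\}}\Big)&\text{(randomized)},\\[3mm] O\Big(\dfrac{\zeta L}{\epsilon^2}(1+\epsilon^2m)^{1/3}\Big)&\text{(deterministic)}.\end{cases}\tag{6}$$
We write $\mathbb E_\Phi$ for the expectation over the draw in step 3 with the samples held fixed. It is trivial in the deterministic variant.

**Proposition II.3.** Under Assumption II.1, both of the following hold with probability at least $1-\beta$ over the samples.

(a) If $b_0\ge J_{\rm opt}$, Algorithm 1 does not reject.

(b) If Algorithm 1 does not reject, then
$$\mathbb E_\Phi\{V_0(\Phi)\}\le(1+\epsilon)b_0,\qquad\mathbb E_\Phi\Big\{\frac{V_i(\Phi)}{V_i(\Phi)+\rho_i^2}\Big\}\le1-p_i,\quad i=1,\dots,m.\tag{7}$$
In the deterministic variant, moreover, $V_i(\Phi)\le(1+\epsilon)b_i$ for $i=0,\dots,m$.

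*Proof.* Define $s(r)=r/(1+\theta r)$ and
$$r_{t,i}=\frac{V_i(\Phi^t)}{b_i},\qquad F_t=\sum_i\lambda_{t,i}r_{t,i},\qquad a_t=\frac{F_t}{W_t},\qquad\pi_{t,i}=\frac{\lambda_{t,i}r_{t,i}}{F_t}.$$
Here $F_t>0$ because $V_0\ge\operatorname{tr}(QE\Sigma E^\top)>0$. These quantities are determined by the batches before round $t$, and $\mathbb E_t$ denotes expectation given those batches. We will use $\log M\le L\le\gamma\eta T$ and $\theta\le\gamma\le1/16$.

*Step 1: One round.* Write a matrix $G\ge0$ as $\sum_jy_jy_j^\top$. Minkowski's inequality and Assumption II.1 give
$$\mathbb E_{\mu^*}\{(w^\top Gw)^2\}\le\zeta\,(\operatorname{tr}(G\Sigma))^2.\tag{8}$$
Thus $g=g_{t,i}$ has conditional mean $r=r_{t,i}$ and $\mathbb E_t\{g^2\}\le(1+\zeta/n)r^2\le2r^2$. By the Cauchy–Schwarz inequality,
$$r^2\le\mathbb E_t\Big\{\frac{g}{1+\eta g}\Big\}\,\mathbb E_t\{g(1+\eta g)\}\le\mathbb E_t\Big\{\frac{g}{1+\eta g}\Big\}\,r(1+\theta r).$$
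Consequently
$$\mathbb E_t\Big\{\frac1{1+\eta g_{t,i}}\Big\}\le1-\eta\,s(r_{t,i}),\tag{9}$$
which is trivial if $r_{t,i}=0$. From (5) and Lemma II.2 we also have
$$\mathbb E_t\Big\{\frac{W_{t+1}}{W_t}\Big\}=1+(1+\gamma)\eta a_t,\qquad\frac{\lambda_{t,i}}{\lambda_{t+1,i}}\le\frac1{1+\eta g_{t,i}},\qquad\frac{F_t}{F_{t+1}}\le\sum_i\frac{\pi_{t,i}}{1+\eta g_{t,i}}.\tag{10}$$

*Step 2: The confidence event.* Suppose that $Y_t>0$ and $d_t$ are known before round $t$ and that $\mathbb E_t\{Y_{t+1}/Y_t\}\le1+d_t$. Then $(Y_{T+1}/Y_1)\exp(-\sum_td_t)$ has mean at most one. By Markov's inequality, $\log(Y_{T+1}/Y_1)\le\sum_td_t+L$ except with probability $e^{-L}$.

We apply this to $W_t$, $1/\lambda_{t,i}$ and $1/F_t$, using (9) and (10). Note that $\lambda_{T+1,i}\le W_{T+1}$ and, by (4), $F_{T+1}\le\sum_i\lambda_{T+1,i}r_{1,i}\le W_{T+1}F_1$. Except with probability $(M+2)e^{-L}$ we therefore have
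$$\frac{\log W_{T+1}}{\eta T}\le(1+\gamma)\bar a+2\gamma,\qquad\bar a=\frac1T\sum_ta_t,\tag{11}$$
$$\frac1T\sum_ts(r_{t,i})\le\frac{\log W_{T+1}}{\eta T}+\gamma\quad\text{for all }i,\tag{12}$$
$$\frac1T\sum_t\sum_i\pi_{t,i}s(r_{t,i})\le\frac{\log W_{T+1}}{\eta T}+\gamma.\tag{13}$$

Now condition on the learning samples. By (8) and Chebyshev's inequality, each screening statistic lies outside $[r_{t,i}/2,3r_{t,i}/2]$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-N_b/8}\le e^{-L}/(MT)$. Hence, except with probability $e^{-L}$,
$$r_{t,i}\le\hat r_{t,i}\le3r_{t,i}\quad\text{for all }t,i.\tag{14}$$

The total failure probability is at most $(M+3)e^{-L}=\beta$. From now on we assume (11)–(14). If the algorithm does not reject, (12) gives
$$\frac1T\sum_ts(r_{t,i})\le S:=1+4\gamma\quad\text{for all }i.\tag{15}$$

*Step 3: Claim (b), randomized variant.* By (14), $1-\omega_t=\theta s(\hat r_{t,0})\le3\theta s(r_{t,0})$. So the average of the $\omega_t$ is at least $1-3\theta S>0$. Let $q_t=\omega_t/\sum_j\omega_j$ and $S'=S/(1-3\theta S)$. Since $\omega_t\le1$ and $\omega_tr_{t,0}\le s(r_{t,0})$, inequality (15) implies
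$$\sum_tq_tr_{t,0}\le S',\qquad\sum_tq_ts(r_{t,i})\le S'.$$
Furthermore,
$$\frac1{S'}\ge1-4\gamma-3\theta\ge1-\frac\epsilon2+\theta\ge\frac1{1+\epsilon}+\theta=\frac1{s(1+\epsilon)}.$$
Thus $S'\le s(1+\epsilon)\le1+\epsilon$, which proves the cost bound.

For $i\ge1$ put $c=b_i/\rho_i^2=\alpha_i/(1+\epsilon)$, so that $c\ge\theta$. The function $\psi(y)=cy/(1+(c-\theta)y)$ is increasing and concave for $y\ge0$, and $\psi(s(r))=cr/(1+cr)$. Jensen's inequality yields
$$\mathbb E_\Phi\Big\{\frac{V_i}{V_i+\rho_i^2}\Big\}=\sum_tq_t\psi(s(r_{t,i}))\le\psi(s(1+\epsilon))=\frac{\alpha_i}{1+\alpha_i}=1-p_i.$$

*Step 4: Claim (b), deterministic variant.* We first show that
$$2y\le1+(1+4\theta)s(y^2)\quad\text{for }0\le y\le1/(2\theta).\tag{16}$$
For $y\le2$ this follows from $2y\le1+y^2=1+(1+\theta y^2)s(y^2)$. On $[2,1/(2\theta)]$, the function $2y/s(y^2)=2/y+2\theta y$ is convex and equals $1+4\theta$ at both endpoints. This proves (16).

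For $t\in\mathcal T$, (14) gives $\sqrt{r_{t,i}}\le1/(2\theta)$. Since $\sqrt{V_i}$ is a seminorm, (15) and (16) imply
$$2\sqrt{\frac{V_i(\Phi)}{b_i}}\le\frac1{|\mathcal T|}\sum_{t\in\mathcal T}2\sqrt{r_{t,i}}\le1+\frac{(1+4\gamma)^2}{1-\gamma}\le2+\frac{10\gamma}{1-\gamma}\le2+\frac{2\epsilon}3.$$
Hence $V_i(\Phi)\le(1+\epsilon/3)^2b_i\le(1+\epsilon)b_i$, and (7) follows.

*Step 5: Claim (a).* Let $b_0\ge J_{\rm opt}$. Applying (4) along a minimizing sequence of (3) gives $a_t\le1$. By (11), the test in the learning phase is passed. It remains to show, for the deterministic variant, that $\delta=1-|\mathcal T|/T$ is at most $\gamma$.

The function $\varphi(r)=rs(r)$ is convex for $r\ge0$, with $\varphi(0)=0$ and $\varphi'(a_t)\le2a_t\le2$. In particular $a_t\varphi'(a_t)\ge\varphi(a_t)$. Therefore
$$\Delta_t(r):=\varphi(r)-\varphi(a_t)-\varphi'(a_t)(r-a_t)\ge\max\{0,\ r(s(r)-2)\}.$$
The number $a_t$ is the mean of the $r_{t,i}$ under the weights $\lambda_{t,i}/W_t$. Hence
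$$\sum_i\pi_{t,i}s(r_{t,i})=s(a_t)+\frac1{a_t}\sum_i\frac{\lambda_{t,i}}{W_t}\Delta_t(r_{t,i})\ge a_t-\theta+\sum_i\frac{\lambda_{t,i}}{W_t}\Delta_t(r_{t,i}).\tag{17}$$

If $t\notin\mathcal T$, then by (14) some $r=r_{t,i}$ exceeds $1/(12\theta^2)$. Then $\theta r\ge4/3$, so $s(r)\ge4/(7\theta)$. Using $2\le1/(8\theta)$, we obtain
$$\Delta_t(r)\ge\frac1{12\theta^3}\Big(\frac47-\frac18\Big)\ge\frac1{27\theta^3}\ge\frac{8M}{\gamma}.$$
By (5), every weight receives at least the share $\gamma/((1+\gamma)M)$ of each increment of $W_t$, and its initial share is $1/M$. So $\lambda_{t,i}/W_t\ge\gamma/((1+\gamma)M)$, and the last sum in (17) is at least $8/(1+\gamma)\ge7$.

Averaging (17) over $t$ and using (11) and (13) gives
$$\bar a-\theta+7\delta\le(1+\gamma)\bar a+3\gamma\le\bar a+4\gamma.$$
Thus $\delta\le5\gamma/7$, as required. ∎

## III. Distributionally Robust MPC

### A. Control parameterization

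The output of Algorithm 1 has the form $\Phi=\sum_t\nu_t\Phi^t$ with a probability vector $\nu$. In the randomized variant only one $\nu_t$ is nonzero. For each $t$ with $\nu_t>0$, the controller runs the filter
$$e^t(k+1)=(A+BK_t)e^t(k)+Ew(k),\qquad e^t(0)=0,$$
where $Ew(k)$ is recovered from (1). The predicted error and its feedback are
$$\begin{bmatrix}e_{j|k}\\f_{j|k}\end{bmatrix}=\sum_t\nu_t\begin{bmatrix}I\\K_t\end{bmatrix}(A+BK_t)^je^t(k)=\sum_{\tau=0}^{k-1}\Phi_{j+\tau}\,w(k-1-\tau).\tag{18}$$
In particular, $e_{0|k+1}=Ae_{0|k}+Bf_{0|k}+Ew(k)$.

### B. Chance constraints and terminal constraints

We restrict the nominal state $z$ and the nominal input $v$ to
$$\mathbb Y=\{(z,v):\ h_i^\top z+l_i^\top v\le1-\rho_i,\ i=1,\dots,m\}.$$

**Assumption III.1.** All $\rho_i<1$. The matrix $A+BK_f$ is Schur stable, and $\mathbb Z_f$ is a closed convex set with $(A+BK_f)z\in\mathbb Z_f$ and $(z,K_fz)\in\mathbb Y$ for all $z\in\mathbb Z_f$.

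Once $\rho_i<1$, any stabilizing $K_f$ satisfies this with a small sublevel set of a quadratic Lyapunov function. The gain $K_f$ acts only on the nominal state, so choosing it requires no knowledge of the disturbance.

### C. Optimization problem

Following the indirect feedback principle [6], the measurement enters through the cost. For a horizon $N\ge1$, we solve at time $k$
$$\begin{aligned}J^*(k)=\min_{v_{0|k},\dots,v_{N-1|k}}\ &\sum_{j\ge0}\ell(z_{j|k}+e_{j|k},\ v_{j|k}+f_{j|k})\\ \text{s.t. }\ &z_{0|k}=x(k)-e_{0|k},\quad z_{j+1|k}=Az_{j|k}+Bv_{j|k},\\ &(z_{j|k},v_{j|k})\in\mathbb Y\ \ (j<N),\quad z_{N|k}\in\mathbb Z_f,\\ &v_{j|k}=K_fz_{j|k}\ \ (j\ge N)\end{aligned}\tag{19}$$
and apply
$$u(k)=v^*_{0|k}+f_{0|k}.\tag{20}$$
The tail of the sum is a quadratic function of $z_{N|k}$, whose coefficients follow from Lyapunov and Sylvester equations. Hence (19) is a finite-dimensional strictly convex problem, and a quadratic program if $\mathbb Z_f$ is a polyhedron. At $k=0$, neither its feasibility nor its value depends on the samples.

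**Remark III.2.** We do not use the interpolated initial state of [1], because the objective there ignores $x(k)-z_{0|k}$. Take $A=2$, $B=E=1$, $N=1$, $x(0)=0$ and constraints loose enough for the terminal set to contain the origin. In the formulation of [1], the zero nominal trajectory is then optimal at all times and the disturbance feedback matrix vanishes. Thus $u\equiv0$ and the cost diverges. The bound stated there accordingly needs further hypotheses, whereas (19) avoids this problem.

## IV. Theoretical Properties

### A. Recursive feasibility

**Proposition IV.1.** Under Assumption III.1, feasibility of (19) at $k=0$ implies feasibility at all $k\ge0$, for every disturbance sequence.

*Proof.* By (1), (18) and (20), $z_{0|k+1}=z^*_{1|k}$. The shifted sequence $(z^*_{j+1|k},v^*_{j+1|k})_{j\ge0}$ therefore has the correct initial state. It satisfies the constraints for $j<N-1$ by feasibility at time $k$, and the remaining constraints by Assumption III.1. ∎

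### B. Closed-loop guarantees

**Theorem IV.2.** Let Assumptions II.1 and III.1 hold, and let (19) be feasible at $k=0$. Run either variant of Algorithm 1, with the sample size (6). With probability at least $1-\beta$ over the samples, both of the following hold.

(a) If $b_0\ge J_{\rm opt}$, the algorithm does not reject.

(b) If it does not reject, then for every $\mu\in\mathcal P(\Sigma)$ the closed loop (1), (20) satisfies the chance constraints (2) at all times, and
$$\frac1H\sum_{k=0}^{H-1}\mathbb E\{\ell(x(k),u(k))\}\le(1+\epsilon)b_0+\frac{J^*(0)}H\quad\text{for all }H\ge1.\tag{21}$$

In (2) and (21) the samples are fixed. Probability and expectation refer to the closed-loop disturbances and, in the randomized variant, to the initial draw of the gain.

*Proof.* Fix samples for which the conclusions of Proposition II.3 hold. This gives (a). For (b), we first condition on $\Phi$. By Proposition IV.1 and (18),
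$$h_i^\top x(k)+l_i^\top u(k)\le1-\rho_i+y_i(k),\qquad y_i(k)=\sum_{\tau=0}^{k-1}C_i\Phi_\tau w(k-1-\tau).$$
The variable $y_i(k)$ has zero mean and variance at most $V_i(\Phi)$. Cantelli's inequality gives
$$\mathbb P(y_i(k)>\rho_i\mid\Phi)\le\frac{V_i(\Phi)}{V_i(\Phi)+\rho_i^2}.$$
Averaging over $\Phi$ and using (7) proves (2).

Let $\xi_{j|k}$ stack $z^*_{j|k}+e_{j|k}$ and $v^*_{j|k}+f_{j|k}$. Then $\xi_{0|k}$ stacks $x(k)$ and $u(k)$, and $J^*(k)=\sum_j\|C_0\xi_{j|k}\|^2$. By (18), the shifted candidate of Proposition IV.1 has predictions $\xi_{j+1|k}+\Phi_jw(k)$, so
$$J^*(k+1)\le\sum_{j\ge0}\|C_0(\xi_{j+1|k}+\Phi_jw(k))\|^2.$$
The cross terms have zero conditional mean. Hence
$$\mathbb E\{J^*(k+1)\mid\Phi,w(0),\dots,w(k-1)\}\le J^*(k)-\ell(x(k),u(k))+V_0(\Phi).$$
By induction all expectations are finite. Summing over $k<H$ and using $J^*(H)\ge0$ and (7) gives (21). ∎

Under the distributional assumption of [1], the cost budget can be chosen from the data at no increase in the order of the sample size.

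**Corollary IV.3.** In the setting of Theorem IV.2, let $J_{\rm opt}<\infty$. Suppose that under $\mu^*$ every $y^\top w$ is sub-Gaussian with variance proxy $\sigma^2y^\top\Sigma y$, where $\sigma$ is known. Without a given $b_0$, a response $\Phi$ and a number $\hat J$ can be computed from a sample of size (6) in order, with $\zeta=16\sigma^4$, such that the following holds with probability at least $1-\beta$. For every $\mu\in\mathcal P(\Sigma)$, the closed loop satisfies (2) and
$$\limsup_{H\to\infty}\frac1H\sum_{k=0}^{H-1}\mathbb E\{\ell(x(k),u(k))\}\le\hat J\le(1+\epsilon)J_{\rm opt}.$$

*Proof.* With $\gamma=\epsilon/16$, put $b_i'=\frac{1+\gamma}{1-\gamma}b_i$ for $i\ge1$, and let $J'_{\rm opt}>0$ be the value of (3) for these budgets. Choose a response $\Phi^\circ$ that is feasible in (3) and has $V_0(\Phi^\circ)\le(1+\gamma)J_{\rm opt}$. It is strictly feasible for the budgets $b_i'$. Lagrange duality for convex programs under Slater's condition [19, Sec. 8.6], together with (4), yields $\lambda^\circ\ge0$ with $\lambda_0^\circ=1$ and
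$$J'_{\rm opt}=F(\lambda^\circ)-\sum_{i\ge1}\lambda_i^\circ b_i'.$$

For fixed $G=\sum_jy_jy_j^\top$, the triangle inequality shows that $w^\top Gw$ has sub-exponential norm $O(\sigma^2\operatorname{tr}(G\Sigma))$. By Bernstein's inequality [18, Sec. 2.8], the empirical covariance $\hat\Sigma$ of $N_0$ samples satisfies
$$|\operatorname{tr}(G(\hat\Sigma-\Sigma))|\le\gamma\operatorname{tr}(G\Sigma)$$
except with probability $2\exp(-cN_0\gamma^2/\sigma^4)$, where $c>0$ is absolute. For $N_0=O(\sigma^4L/\epsilon^2)$, this holds with probability at least $1-\beta/2$ for all of the $m+2$ deterministic matrices $G_0(\Phi^\circ),\dots,G_m(\Phi^\circ)$ and $E^\top P(\lambda^\circ)E$.

Define $b_0'$ by the concave program
$$b_0'=\frac1{1-\gamma}\ \sup_{\lambda\ge0,\ \lambda_0=1}\Big\{\operatorname{tr}(P(\lambda)E\hat\Sigma E^\top)-(1+\gamma)\sum_{i\ge1}\lambda_ib_i\Big\}.$$
On the event above, the choice $\lambda=\lambda^\circ$ gives $b_0'\ge J'_{\rm opt}$. Inequality (4) with $\Phi=\Phi^\circ$ gives
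$$b_0'\le\frac{(1+\gamma)^2}{1-\gamma}J_{\rm opt}\le(1+\epsilon/4)J_{\rm opt}.$$

Now run Algorithm 1 on fresh samples with parameters $(b',\epsilon/2,\beta/2)$, and set $\hat J=(1+\epsilon/2)b_0'$. Then $\hat J\le(1+\epsilon)J_{\rm opt}$. Since $(1+\epsilon/2)b_i'\le(1+\epsilon)b_i$, the margins of this run do not exceed $\rho_i$. By Proposition II.3, except with a further probability $\beta/2$, the run does not reject and (7) holds with the original $\rho_i$ and with the cost bound $\hat J$. The proof of Theorem IV.2 then applies unchanged. ∎

**Remark IV.4.** Suppose that a gain $K$ meets the variance budgets and that $P>0$ satisfies $(A+BK)^\top P(A+BK)+Q+K^\top RK\le P$, as in [1]. On the confidence event of [1],
$$J_{\rm opt}\le\operatorname{tr}(PE\Sigma E^\top)\le\kappa_\beta\operatorname{tr}(PE\hat\Sigma E^\top).$$
Our benchmark is thus at least as good as that bound for the best such terminal controller. Under Assumption II.1 alone, an unknown $J_{\rm opt}$ can be handled by running Algorithm 1 on the same samples for every $b_0$ in a finite grid $\mathcal B$ and keeping the smallest value that is not rejected. A union bound adds $\log|\mathcal B|$ to $L$.

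Two limitations remain. The randomized variant is a mixed strategy, as in [17], so an individual drawn gain need not satisfy (2). The deterministic variant is free of this caveat. In addition, our margins are constant along the horizon, so we do not claim a larger set of feasible initial states than [1].

### C. Optimality of the sample size

Consider any procedure that maps the samples either to a rejection or to a causal controller, possibly nonlinear or randomized. We call it *certifying* if, for every $\mu^*$ satisfying Assumption II.1, both of the following hold with probability at least $1-\beta$:

- It does not reject if $b_0\ge J_{\rm opt}$.
- Any controller it returns satisfies (2) for all $\mu\in\mathcal P(\Sigma)$.

Theorem IV.2 shows that our design is certifying. The lower bound below uses the second-moment method for detecting a covariance spike, cf. [20].

**Theorem IV.5.** Let $\zeta\ge3$, $\epsilon,\beta\in(0,1/4]$, $p\in(0,1)$, $m\ge2$ and $d=\min\{n_w,\lfloor\log_2m\rfloor\}$. There is a problem with $n_w$ disturbances and $m$ constraints of level $p$, for which Assumption III.1 holds and (19) is initially feasible, such that every certifying procedure needs
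$$N_s\ge\frac{\zeta\,(d+\log(1/\beta))}{72\,\epsilon^2}.$$

*Proof.* Take $A=0$, $B=0$, $E=Q=I$, $R=1$, $x(0)=0$ and $l_i=0$. Let the $h_i$ run, with repetitions if necessary, through the set $\mathcal H$ of the $2^d$ unit vectors whose first $d$ entries are $\pm d^{-1/2}$. Put $b_i=b=\alpha/(1+3\epsilon/2)$ for $i\ge1$ and $b_0=n_wb$. Then $\rho_i<1$, and $K_f=0$, $\mathbb Z_f=\{0\}$ meet the requirements.

Consider the covariances $\Sigma_0=bI$ and $\Sigma_h=b(I+2\epsilon hh^\top)$, $h\in\mathcal H$. For each such $\Sigma$, let a sample be drawn from $\mathcal N(0,\zeta\Sigma/3)$ with probability $3/\zeta$ and be zero otherwise. This distribution has covariance $\Sigma$ and satisfies Assumption II.1.

Under $\Sigma_0$ the zero input meets all budgets, so the procedure rejects with probability at most $\beta$.

Under $\Sigma_h$, let $\varsigma=b(1+2\epsilon)>\alpha$ and choose $c>1$ with $\varsigma/c^2>\alpha$. The distribution with mass $\varsigma/(\varsigma+c^2)>1-p$ at $ch$ and the remaining mass at $-(\varsigma/c)h$ has zero mean and covariance $\varsigma hh^\top\le\Sigma_h$. It violates (2) at $k=1$ under every controller. So the procedure rejects with probability at least $1-\beta$.

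Let $\Lambda_h$ be the likelihood ratio of the $N_s$ samples under $\Sigma_h$ against $\Sigma_0$, and let $\bar\Lambda$ be its average over $\mathcal H$. The Cauchy–Schwarz inequality on the rejection event gives
$$\mathbb E_0\{\bar\Lambda^2\}\ge(1-\beta)^2/\beta\ge\max\{9/4,\ \beta^{-1/2}\}.\tag{22}$$

For the centered Gaussian densities $\phi$ involved, $\int\phi_{I+D}\,\phi_{I+D'}/\phi_I=\det(I-DD')^{-1/2}$. With $(1-y)^{-1/2}\le1+y$ on $[0,1/4]$, we get
$$\mathbb E_0\{\Lambda_h\Lambda_{h'}\}=\Big(1-\frac3\zeta+\frac3\zeta\big(1-4\epsilon^2(h^\top h')^2\big)^{-1/2}\Big)^{N_s}\le e^{\chi(h^\top h')^2},\qquad\chi=\frac{12\epsilon^2N_s}\zeta.$$
In particular $\mathbb E_0\{\bar\Lambda^2\}\le e^\chi$, and (22) yields $\chi\ge\frac12\log(1/\beta)$.

For independent uniform $h,h'\in\mathcal H$, the product $h^\top h'$ is an average of $d$ independent signs. Hence $\mathbb E\{e^{yh^\top h'}\}\le e^{y^2/(2d)}$. If $\chi\le d/4$, then with an independent standard normal $Z$,
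$$\mathbb E_0\{\bar\Lambda^2\}\le\mathbb E\{e^{\sqrt{2\chi}\,Zh^\top h'}\}\le\mathbb E\{e^{\chi Z^2/d}\}\le\sqrt2,$$
which contradicts (22). Thus $\chi>d/4$. The two bounds give $6\chi\ge d+\log(1/\beta)$, which is the claim. ∎

**Remark IV.6.** In the parameter range of Theorem IV.5 and for $m\le2^{n_w}$, the randomized variant has the optimal order whenever $\epsilon\le\alpha$. The deterministic variant has it whenever $m\le\epsilon^{-2}$. In these regimes, learning a near-optimal feedback takes, in the worst case, the same order of samples as verifying a given one.

The proof with $d=n_w$ also shows that enclosing the covariance cannot be dimension-free. Suppose an estimator satisfies $\Sigma\le\bar\Sigma\le(1+\epsilon)\Sigma$ with confidence $1-\beta$ under Assumption II.1. Checking $\bar\Sigma\le(1+\epsilon)bI$ then distinguishes $\Sigma_0$ from all $\Sigma_h$, so the estimator needs at least $\zeta n_w/(72\epsilon^2)$ samples.

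## V. Numerical Example

We evaluate the sample size formulas for Gaussian disturbances with $\epsilon=0.1$, $\beta=0.05$, $p_i=0.9$ and $m=2n_w$. This corresponds to two-sided bounds on all states of a fully disturbed plant. In [1], the requirement $\kappa_\beta\le1.1$ implies
$$N_s\ge32\cdot11^2\,n_w\min_{0<y<1/2}\frac{\log(1+2/y)}{(1-2y)^2},$$
where the minimum is approximately $4.57$. Table I compares this bound with the rounded values of $n(T+16N_b)$.

**Table I.** Sample sizes for a relative accuracy of 10%.

| Design | $n_w=10^2$ | $n_w=10^3$ | $n_w=10^4$ |
|---|---|---|---|
| Ambiguity set of [1], at least | $1.7\cdot10^6$ | $1.7\cdot10^7$ | $1.7\cdot10^8$ |
| Algorithm 1, deterministic | $1.5\cdot10^6$ | $4.2\cdot10^6$ | $1.1\cdot10^7$ |
| Algorithm 1, randomized | $1.3\cdot10^6$ | $1.6\cdot10^6$ | $2.0\cdot10^6$ |

The last two rows grow only because $m$ does. Our constants are not optimized, and for small $n_w$ the formula of [1] gives the smaller number.

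## VI. Conclusion

For zero-mean disturbances of bounded kurtosis, DR-MPC can certify closed-loop chance constraints and nearly attain the cost budgets of the best linear controller, from a number of samples that is independent of the system dimensions. With one random draw of the gain, this number has the optimal order when $\epsilon\le\alpha$ and $m\le2^{n_w}$. Whether deterministic controllers can avoid the factor $(1+\epsilon^2m)^{1/3}$ remains open.

## References

[1] C. Mark and S. Liu, "Recursively feasible data-driven distributionally robust model predictive control with additive disturbances," arXiv:2205.04146, 2022.

[2] M. Farina, L. Giulioni and R. Scattolini, "Stochastic linear model predictive control with chance constraints – a review," *J. Process Control*, vol. 44, 2016.

[3] E. Delage and Y. Ye, "Distributionally robust optimization under moment uncertainty with application to data-driven problems," *Oper. Res.*, vol. 58, 2010.

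[4] B. P. G. Van Parys, D. Kuhn, P. J. Goulart and M. Morari, "Distributionally robust control of constrained stochastic systems," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[5] P. Coppens and P. Patrinos, "Data-driven distributionally robust MPC for constrained stochastic systems," arXiv:2103.03006, 2021.

[6] L. Hewing, K. P. Wabersich and M. N. Zeilinger, "Recursively feasible stochastic model predictive control using indirect feedback," *Automatica*, vol. 119, 2020.

[7] J. Sun, R. Cescon, M. Bartos and M. N. Zeilinger, "Distributionally robust indirect-feedback stochastic MPC with Gelbrich ambiguity sets," arXiv:2611.13986, 2026.

[8] M. Bartos, A. Didier, J. Sieber, J. Köhler and M. N. Zeilinger, "Stochastic MPC with online-optimized policies and closed-loop guarantees," arXiv:2502.06469, 2025.

[9] R. D. McAllister and P. Mohajerin Esfahani, "Distributionally robust model predictive control: Closed-loop guarantees and scalable algorithms," *IEEE Trans. Autom. Control*, vol. 70, 2025.

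[10] G. C. Calafiore, "Collective tube model predictive control with distribution-free joint safety certificates," arXiv:2609.26339, 2026.

[11] G. Zhu, M. A. Rotea and R. Skelton, "A convergent algorithm for the output covariance constraint control problem," *SIAM J. Control Optim.*, vol. 35, 1997.

[12] A. Jadbabaie, D. Shah and S. R. Sinclair, "Multi-objective LQR with linear scalarization," arXiv:2408.04488, 2024.

[13] P. Christiano, J. A. Kelner, A. Mądry, D. A. Spielman and S.-H. Teng, "Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs," in *Proc. STOC*, 2011.

[14] A. Ene and A. Vladu, "Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares," arXiv:1902.06391, 2019.

[15] N. R. Devanur, K. Jain, B. Sivan and C. A. Wilkens, "Near optimal online algorithms and fast approximation algorithms for resource allocation problems," *J. ACM*, vol. 66, 2019.

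[16] O. Catoni, "Challenging the empirical mean and empirical variance: A deviation study," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 48, 2012.

[17] M. Ono, M. El Chamie, M. Pavone and B. Açıkmeşe, "Mixed strategy for constrained stochastic optimal control," arXiv preprint, 2016.

[18] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[19] D. G. Luenberger, *Optimization by Vector Space Methods*. Wiley, 1969.

[20] Q. Berthet and P. Rigollet, "Optimal detection of sparse principal components in high dimension," *Ann. Statist.*, vol. 41, 2013.
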